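\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{When constant edge gains give finite-time average consensus of high-order multi-agent systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies $N\ge3$ identical controllable discrete-time linear agents, with order $n$ and $m$ independent inputs, on a known connected undirected graph. The protocol is memoryless and uses relative states. Each edge has its own real gain, which is shared by its two endpoints. It is proved that constant gains can assign all disagreement poles arbitrarily if and only if $n$ is even or $m\ge2$. Such agents, including double integrators, therefore reach exact average consensus in $n(N-1)$ steps on every connected graph, however unstable they are. The eigenratio limitations known for a common gain do not apply to them. For single-input agents of odd order, constant gains give finite-time average consensus if and only if the state matrix is singular or the graph is complete, while two alternating sets of gains always suffice. These are existence results: the gains are designed centrally and may have either sign, and no bound on their size or on the transient is claimed.
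\end{abstract}

\section{Introduction}

In a consensus problem, the agents of a multi-agent system (MAS) use information from their neighbors to agree on a common trajectory \cite{OM}. In average consensus, this is the free trajectory starting from the mean of their initial states.

The speed of agreement has been improved by tuning the edge weights \cite{XB}, by varying the gains in time \cite{Kib,YCZ,HJOV}, and by adding memory \cite{SH,DYCmem}. For first-order agents, the last two methods give the exact average in finite time. Constant symmetric weights do so only on the complete graph.

For high-order agents, the standard protocol multiplies one common gain by a weighted Laplacian with nonzero eigenvalues $\lambda_2\le\dots\le\lambda_N$. You and Xie \cite{YX} considered single-input agents with no eigenvalue inside the unit circle. They proved that a common gain can achieve consensus exactly when the product of the moduli of these eigenvalues is below $(\lambda_N+\lambda_2)/(\lambda_N-\lambda_2)$. Gu et al. \cite{GML} relaxed this condition with a dynamic filter. For integrator chains of order $n$, Dai, Yi and Chai \cite{DYC} showed that the convergence rate under a common gain satisfies
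\begin{equation}\label{eq:old}
r\ge\left(\frac{\lambda_N-\lambda_2}{\lambda_N+\lambda_2}\right)^{1/n}.
\end{equation}
To obtain finite-time consensus, they turned to a schedule with one gain for each distinct nonzero Laplacian eigenvalue.

Tuning the weights does not remove these limitations, since $\lambda_2<\lambda_N$ unless the graph is complete. However, a high-order agent has several state components, and an edge need not weight them in the same proportions as the other edges. Protocols with this freedom have been analyzed in \cite{GR,Tuna}. This paper determines exactly when it allows arbitrary pole assignment, and when it allows finite-time average consensus. The gains are symmetric in the sense that both endpoints of an edge use the same one. For controllable agents on any connected undirected graph with $N\ge3$ nodes, the contributions are as follows.
\\(i) Constant symmetric edge gains assign the $n(N-1)$ disagreement poles arbitrarily if and only if the order is even or there are at least two independent inputs. These agents reach average consensus in $n(N-1)$ steps, with no condition on the eigenratio or on their instability.
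\\(ii) For single-input agents of odd order, such gains give finite-time average consensus if and only if the state matrix is singular or the graph is complete. If the state matrix is invertible and the graph is a tree, the optimal rate is strictly positive.
\\(iii) For single-input agents of odd order, two alternating sets of symmetric gains give average consensus in $2n(N-1)$ steps. In particular, two alternating symmetric weight matrices compute the exact average on every connected graph.

Thus the least period of the gains that permits finite-time average consensus is always one or two, and we determine which. We do not aim at the least number of steps, for which unrestricted time variation can do better \cite{HJOV}.

The closest earlier results concern inverse eigenvalue problems. Friedland \cite{Fr} proved that a matrix with nonzero principal minors can be given any spectrum by a complex diagonal multiplier. Our even-order proof follows his combination of an a priori bound with degree theory, but counts real solutions with signs. Decentralized pole placement for generic systems is treated in \cite{RRW}, and \cite{EG} shows that real pole placement can fail when there are as many gains as poles. Monfared and Lancaster \cite{ML} realized distinct real spectra by symmetric matrix polynomials with a prescribed graph and free diagonal entries. Parlangeli \cite{Par} allocated Laplacian eigenvalues on trees with asymmetric weights. In our problem the gains are real and symmetric, the diagonal is fixed by the use of relative states, and the target may be nilpotent. Our multi-input proof uses Wang's high-gain linearization \cite{Wang} in the form of the nilpotent-Jacobian method \cite{DJOV}. The work there lies in constructing a suitable nilpotent point on an arbitrary tree.

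Section II formulates the problem. Section III treats constant gains, and Section IV treats alternating gains. Section V gives examples, and Section VI concludes.

\textbf{Notations:} We write $[j]=\{1,\dots,j\}$ and $[j]'=[j-1]\cup\{j+1\}$. The submatrix of $M$ with rows $S$ and columns $S'$ is $M_{S,S'}$, and $M_S=M_{S,S}$. An empty determinant is $1$, and an empty matrix product is $I$. The standard unit vectors are $\bm f_i$, and $E_i=\bm f_i\bm f_i^\top$. The all-ones vector is $\bm1$, and $\otimes$ is the Kronecker product. Polynomials are real and are identified with their coefficient vectors.

\section{Preliminaries}

\subsection{Graph Theory}

Let $\mathcal G$ be a connected undirected graph with $N\ge3$ nodes, edge set $\mathcal E$ and neighbor sets $\mathcal N_i$. Put $q=N-1$. An edge $e=\{i,j\}$ has an incidence vector $\bm b_e=\pm(\bm f_i-\bm f_j)$.

Number the nodes in breadth-first order, so that for each $e\in[q]$ the node $e+1$ has a neighbor $\pi(e)\le e$. The edges $\{\pi(e),e+1\}$ form a spanning tree. We label them by $e\in[q]$, take $\bm b_e=\bm f_{e+1}-\bm f_{\pi(e)}$, and define
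\[
D=[\bm b_1,\dots,\bm b_q],\qquad H=D^\top D .
\]

\begin{lemma}\label{lem:H}
The matrix $H$ is positive definite, and $h_j:=\det H_{[j]',[j]}=\det H_{[j],[j]'}$ is nonzero for $1\le j<q$.
\end{lemma}

\begin{proof}
The vectors $\bm b_1,\dots,\bm b_{j-1}$ form a basis of the zero-sum vectors supported on $[j]$. Taking $j=N$ shows that $H$ is positive definite. The orthogonal projector $\Pi$ onto the complement of their span replaces the first $j$ entries of a vector by their mean. By the Schur complement formula,
\[
h_j=\det H_{[j-1]}\cdot\bm b_{j+1}^\top\Pi\bm b_j .
\]
Since $\Pi\bm b_j=\bm f_{j+1}-(\bm f_1+\dots+\bm f_j)/j$, the last factor is $-1$ if $\pi(j+1)=j+1$, and $1/j$ otherwise.
\end{proof}

\subsection{Problem Formulation}

The agents are
\begin{equation}\label{eq:agent}
x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad i\in[N],
\end{equation}
where $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$. Throughout, $(A,B)$ is controllable and $B$ has rank $m$. The integrator chain of \cite{DYC} is the case $m=1$, $A=I+\tau\sum_{s<n}\bm f_s\bm f_{s+1}^\top$, $B=\tau\bm f_n$, with sampling period $\tau$.

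The protocol is
\begin{equation}\label{eq:prot}
u_i(k)=\sum_{j\in\mathcal N_i}K_{ij}\big(x_j(k)-x_i(k)\big),\quad K_{ij}=K_{ji}.
\end{equation}
For $e=\{i,j\}$ we write $K_e=K_{ij}\in\R^{m\times n}$. The entries of $K_e$ may be negative or zero. The common-gain protocol is the case $K_{ij}=a_{ij}K$ with scalar weights $a_{ij}$. Since $\sum_iu_i=0$, the mean state satisfies $\bar x(k)=A^k\bar x(0)$.

\begin{definition}
Average consensus is reached asymptotically if $x_i(k)-A^k\bar x(0)\to0$ for all $i$ and all initial states. It is reached at step $T$ if $x_i(k)=A^k\bar x(0)$ for all $i$, all initial states and all $k\ge T$.
\end{definition}

\begin{remark}\label{rem:sym}
Asymmetric gains easily make all agents follow one leader, but the average is then lost. If $\mathcal G$ is a tree and $A$ is invertible, finite-time average consensus with constant gains forces symmetry. Indeed, applying the definition to $x(0)$ and to $x(1)$ gives $A^{T+1}\bar x(0)=A^T\bar x(1)$. Hence $\sum_iu_i(0)=0$ for every initial state, which means $\sum_{j\in\mathcal N_i}(K_{ij}-K_{ji})=0$ for each $i$. Removing leaves one at a time gives $K_{ij}=K_{ji}$.
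\end{remark}

\section{Finite-time consensus by a time-invariant control protocol}

\subsection{Conditions for consensus}

Let the columns of $Q\in\R^{N\times q}$ be an orthonormal basis of $\bm1^\perp$, and let $x$ be the stacked state. The disagreement $(Q^\top\otimes I_n)x$ evolves by the matrix
\[
M=I_q\otimes A-\sum_{e\in\mathcal E}Q^\top\bm b_e\bm b_e^\top Q\otimes BK_e .
\]
Put $\chi(z)=\det(zI-M)$. The \emph{convergence rate} $r$ is the spectral radius of $M$. A monic polynomial of degree $nq$ is \emph{assignable} if it equals $\chi$ for some constant gains in \eqref{eq:prot}.

\begin{lemma}\label{lem:red}
(i) Average consensus is reached asymptotically if and only if $r<1$. It is reached in finite time if and only if $\chi=z^{nq}$, and it is then reached at step $nq$.
\\(ii) If $K_e=0$ outside the spanning tree, then $M$ is similar to
\begin{equation}\label{eq:X}
X=I_q\otimes A-(H\otimes B)\diag(K_1,\dots,K_q).
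\end{equation}
(iii) Let $m=1$, $a(z)=\det(zI-A)$ and $\kappa_e(z)=K_e\operatorname{adj}(zI-A)B$. Then $\kappa_e$ ranges over all polynomials of degree less than $n$, and $\chi=\det P$, where
\begin{equation}\label{eq:P}
P(z)=a(z)I_q+\sum_{e\in\mathcal E}\kappa_e(z)\,Q^\top\bm b_e\bm b_e^\top Q .
\end{equation}
If $K_e=0$ outside the spanning tree, then
\begin{equation}\label{eq:Phi}
\chi=\Phi(\kappa):=\det\big(aI_q+\diag(\kappa_1,\dots,\kappa_q)H\big).
\end{equation}
\end{lemma}

\begin{proof}
The disagreement has the same norm as $x-\bm1\otimes\bar x$. This and the Cayley--Hamilton theorem give (i). The square matrix $D^\top Q$ is invertible and $QQ^\top D=D$, so conjugation by $D^\top Q\otimes I_n$ gives (ii). In (iii), the linear map $K_e\mapsto\kappa_e$ is injective by controllability, and hence bijective. The two formulas follow from the identity $\det(I+YZ)=\det(I+ZY)$.
\end{proof}

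\subsection{Single-input agents of even order}

We use the Brouwer degree of a proper smooth map $\R^p\to\R^p$ \cite{OR}. It equals the sum of the signs of the Jacobian determinant over the preimages of any regular value. It is invariant under proper homotopies, and a map with nonzero degree is onto.

\begin{lemma}\label{lem:deg}
Let $a$ be any monic polynomial of degree $n\ge1$. Regard \eqref{eq:Phi} as a map from $q$-tuples of polynomials of degree less than $n$ to monic polynomials of degree $nq$. Then $\Phi$ is proper. If $n$ is even, $\Phi$ is onto.
\end{lemma}

\begin{proof}
For $t\in[0,1]$, let $H^{(t)}=(1-t)I+tH$, and define $\Phi_t$ by \eqref{eq:Phi} with $H^{(t)}$ in place of $H$. Expansion in principal minors gives
\begin{equation}\label{eq:exp}
\Phi_t(\kappa)=\sum_{S\subseteq[q]}\det H^{(t)}_S\;a^{q-|S|}\prod_{e\in S}\kappa_e .
\end{equation}

We first show that the homotopy is proper. Suppose that $\kappa$ is unbounded along a sequence on which $\Phi_t(\kappa)$ is bounded. After passing to a subsequence, $t$ converges and there is a nonempty set $J\subseteq[q]$ with the following property. For $e\in J$, we have $\|\kappa_e\|\to\infty$ and $\kappa_e/\|\kappa_e\|\to\hat\kappa_e\ne0$. For $e\notin J$, we have $\kappa_e\to\hat\kappa_e$. Divide \eqref{eq:exp} by $\prod_{e\in J}\|\kappa_e\|$ and take the limit:
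\[
0=\prod_{e\in J}\hat\kappa_e\cdot\sum_{S\supseteq J}\det H^{(t)}_S\;a^{q-|S|}\prod_{e\in S\setminus J}\hat\kappa_e .
\]
In the sum, the term $S=J$ has degree $n(q-|J|)$ and leading coefficient $\det H^{(t)}_J>0$. All other terms have lower degree. The right side is therefore a product of nonzero polynomials, which is a contradiction.

Hence $\Phi=\Phi_1$ is proper and has the same degree as $\Phi_0(\kappa)=\prod_ep_e$, where $p_e=a+\kappa_e$ is an arbitrary monic polynomial of degree $n$. Let $n$ be even, and let $\psi$ be monic of degree $nq$ with simple, nonreal roots. The preimages of $\psi$ under $\Phi_0$ correspond to the ways of distributing its $nq/2$ roots in the upper half-plane equally among $p_1,\dots,p_q$.

The differential at a preimage is $(\delta_e)\mapsto\sum_e\delta_e\prod_{e'\ne e}p_{e'}$. If this sum vanishes, then $p_e$ divides $\delta_e$ by coprimality, so $\delta_e=0$. Thus the differential is nonsingular. The preimages of all such $\psi$ together form a continuous image of the space of ordered $(nq/2)$-tuples of distinct points in the upper half-plane. That space is connected, so the Jacobian determinant has the same sign at every preimage. Consequently
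\[
|\deg\Phi|=\frac{(nq/2)!}{((n/2)!)^q}\ne0 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:even}
Consider the MAS \eqref{eq:agent} on a connected graph with the protocol \eqref{eq:prot}. If $m=1$ and $n$ is even, every monic polynomial of degree $nq$ is assignable.
\end{theorem}

\begin{proof}
Set $K_e=0$ outside the spanning tree, and apply Lemmas \ref{lem:red}(iii) and \ref{lem:deg}.
\end{proof}

\begin{remark}
The theorem is algebraic and also applies in continuous time. For double integrators, it says that real spring and damper constants on the edges of a connected network of unit masses can produce any self-conjugate spectrum, apart from the double zero of the rigid motion.
\end{remark}

\subsection{Agents with several inputs}

We first study a model pair. Let $m\ge2$, and split the \emph{positions} $1,\dots,\ell$ into $m$ consecutive nonempty chains. The first chain is a longest one, and its length is $\nu$. Let $\mathcal I$ be the set of first positions of the chains, so that $1,\nu+1\in\mathcal I$. Define $A_0\bm f_s=\bm f_{s+1}$ if $s$ and $s+1$ lie in the same chain, and $A_0\bm f_s=0$ otherwise. Let $B_0$ have the columns $\bm f_i$, $i\in\mathcal I$.

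For the pair $(A_0,B_0)$, a permutation of coordinates turns \eqref{eq:X} into
\begin{equation}\label{eq:model}
X=A_0\otimes I_q+\sum_{i\in\mathcal I}\sum_{s=1}^{\ell}\bm f_i\bm f_s^\top\otimes H\Delta_{i,s}.
\end{equation}
Here the $\Delta_{i,s}$ are arbitrary real diagonal matrices. The $e$-th diagonal entry of $\Delta_{i,s}$ is minus the corresponding entry of $K_e$. Positions are read modulo $\ell$. The \emph{length} of $\Delta_{i,s}$ is the number $d\in[\ell]$ with $d\equiv s-i+1\pmod\ell$. Write
\[
\det(I-wX)=1+g_1w+\dots+g_{\ell q}w^{\ell q}.
\]

\begin{lemma}\label{lem:nil}
There is a point $\Delta^0$, whose only nonzero blocks have length $\ell$, with the following properties.
\\(i) $X$ is nilpotent at $\Delta^0$.
\\(ii) For each $d\in[\ell]$, the derivatives of $g_k$ at $\Delta^0$ with respect to the entries of length $d$ vanish unless $k\equiv d\pmod\ell$. The Jacobian of $(g_d,g_{\ell+d},\dots,g_{(q-1)\ell+d})$ with respect to these entries has rank $q$.

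In particular, the differential of $(g_1,\dots,g_{\ell q})$ at $\Delta^0$ is onto.
\end{lemma}

\begin{proof}
When only blocks of length $\ell$ are present, $X$ is block cyclic. Its $(s,s-1)$ block is $G_s=H\Delta_{s,s-1}$ for $s\in\mathcal I$, and $G_s=I$ otherwise. Put $U=\Delta_{1,\ell}$ and $V=\Delta_{\nu+1,\nu}$. Name the other $m-2$ diagonal matrices $W_1,\dots,W_{m-2}$, in such an order that
\[
C:=G_\ell\cdots G_{\nu+2}H=HW_1HW_2\cdots W_{m-2}H .
\]
Then $\det(I-wX)=\det(I-w^\ell HUCV)$.

\emph{Step 1: choice of $C$.} A \emph{prefix} $C'$ of $C$ is an initial part of the last product that ends with a factor $H$. A \emph{suffix} $C''$ is a final part that begins with a factor $H$. Both may be the whole product. We choose the $W_p$ so that:
\\(a) $C_{[j]',[j]}$ and $C_{[j],[j]'}$ are nonsingular for all $j<q$;
\\(b) for all $j\le q$, the matrix $C_{[j]}$ is nonsingular, and remains so when its last row is replaced by that of any $C''_{[j]}$, or its last column by that of any $C'_{[j]}$.

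Each requirement asks that a polynomial in the entries of the $W_p$ be nonzero. It suffices to show that none of these finitely many polynomials vanishes identically. For a given $j$, set every $W_p=\diag(I_j,0)$. The determinants in (a) become $h_j(\det H_{[j]})^{m-2}$, which is nonzero by Lemma \ref{lem:H}. Those in (b) have the form
\[
\det\big((H_{[j]})^p\big)_{[j-1]}\cdot(\det H_{[j]})^{m-1-p},\quad 0\le p\le m-2,
\]
and are positive because powers of $H_{[j]}$ are positive definite. Fix the $W_p$ accordingly.

\emph{Step 2: two interlaced scalings.} For $\epsilon>0$, let
\[
\Lambda_1=\diag\big(\epsilon^{\lceil e/2\rceil}\big)_{e\in[q]},\qquad
\Lambda_2=\diag\big(\epsilon^{\lfloor e/2\rfloor}\big)_{e\in[q]} .
\]
For any $q\times q$ matrix $\Gamma$, define $\phi_j(\Gamma,\epsilon)$ by
\[
\det(I-tH\Lambda_1\Gamma\Lambda_2)=1+\sum_{j=1}^q(-t)^j\epsilon^{j(j+1)/2}\phi_j(\Gamma,\epsilon).
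\]
By the Cauchy--Binet formula, the coefficient of $(-t)^j$ is
\[
\sum_{|S|=|S'|=j}\det H_{S',S}\,\det(\Lambda_1)_S\,\det\Gamma_{S,S'}\,\det(\Lambda_2)_{S'} .
\]
The least power of $\epsilon$ in this sum is $j(j+1)/2$. It occurs at $(S,S')=([j],[j])$ and, if $j<q$, at exactly one other pair. That pair is $([j]',[j])$ for odd $j$, and $([j],[j]')$ for even $j$. Hence $\phi_j$ is a polynomial in $(\Gamma,\epsilon)$, and
\begin{equation}\label{eq:phi}
\begin{aligned}
\phi_j(\Gamma,0)={}&\det H_{[j]}\det\Gamma_{[j]}\\
&+\begin{cases}h_j\det\Gamma_{[j]',[j]},& j<q\text{ odd},\\
h_j\det\Gamma_{[j],[j]'},& j<q\text{ even},\\
0,& j=q.\end{cases}
\end{aligned}
\end{equation}

\emph{Step 3: nilpotency.} For $\xi\in\R^q$, put
\[
\hat U=\diag(\xi_1,1,\xi_3,1,\dots),\quad \hat V=\diag(1,\xi_2,1,\xi_4,\dots).
\]
Take $U=\Lambda_1\hat U$, $V=\hat V\Lambda_2$ and $\Gamma(\xi)=\hat UC\hat V$. By \eqref{eq:phi},
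\[
\phi_j(\Gamma(\xi),0)=\xi_1\cdots\xi_{j-1}(\alpha_j\xi_j+\beta_j),
\]
where $\alpha_j=\det H_{[j]}\det C_{[j]}\ne0$ and $\beta_q=0$. For $j<q$, we have $\beta_j\ne0$ by (a) and Lemma \ref{lem:H}. These $q$ functions vanish at $\xi^0_j=-\beta_j/\alpha_j$. Since $\xi^0_1,\dots,\xi^0_{q-1}$ are nonzero, their Jacobian at $\xi^0$ is diagonal and nonsingular.

The implicit function theorem now gives a real solution $\xi(\epsilon)\to\xi^0$ of $\phi_j(\Gamma(\xi),\epsilon)=0$, $j\in[q]$. For every small $\epsilon>0$, this defines a point $\Delta^0$ satisfying (i). From now on $\xi=\xi(\epsilon)$ and $\Gamma=\Gamma(\xi(\epsilon))$.

\emph{Step 4: the Jacobian.} Add $\delta$ to the $e$-th diagonal entry of one block $\Delta_{i,s}$ of length $d$. Every cycle in the block pattern of $X$ passes through position $i$. Eliminating the other positions gives
\begin{equation}\label{eq:elim}
\begin{aligned}
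\det(I-wX)=\det\big(&I-w^\ell G_iG_{i-1}\cdots G_{i+1}\\
&-\delta w^dHE_eG_sG_{s-1}\cdots G_{i+1}\big),
\end{aligned}
\end{equation}
where the two cyclic products have $\ell$ and $d-1$ factors $G$. The term linear in $\delta$ contains only powers $w^k$ with $k\equiv d\pmod\ell$. This is the first assertion of (ii).

For each $d$ and $e$, we select one block $\Delta_{i,s}$ as follows.
\begin{itemize}
\item If $d\le\nu$, take $(i,s)=(1,d)$. Put $\Xi_e=E_e$ and $\hat\delta=\epsilon^{-e}\delta$.
\item If $d>\nu$ and $e$ is odd, take $(i,s)=(1,d)$. Put $\Xi_e=E_eC''\hat V$ and $\hat\delta=\epsilon^{-\lceil e/2\rceil}\delta$, where $C''=G_d\cdots G_{\nu+2}H$ is a suffix.
\item If $d>\nu$ and $e$ is even, take $i\in\mathcal I\setminus\{1\}$ and $s\in[\nu]$ with $d=(\ell-i+1)+s$. Put $\Xi_e=\hat UC'E_e$ and $\hat\delta=\epsilon^{-\lfloor e/2\rfloor}\delta$, where $C'=G_\ell\cdots G_{i+1}H$ is a prefix.
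\end{itemize}
The third choice exists because no chain is longer than $\nu$. Indeed, the numbers $\ell-i+1$ for $i\in\mathcal I\setminus\{1\}$ start at a value at most $\nu$, increase in steps of at most $\nu$, and end at $\ell-\nu$.

In all three cases, \eqref{eq:elim} becomes
\[
\det(I-wX)=\det\big(I-w^\ell H\Lambda_1(\Gamma+\hat\delta w^{d-\ell}\Xi_e)\Lambda_2\big),
\]
where in the third case we have used $\det(I-YZ)=\det(I-ZY)$. Thus, up to nonzero row and column factors, the selected $q\times q$ Jacobian is
\[
J_{je}(\epsilon)=\frac{\partial}{\partial t}\phi_j(\Gamma+t\Xi_e,\epsilon)\Big|_{t=0}.
\]
This matrix is continuous at $\epsilon=0$, so it suffices to show that $J(0)$ is nonsingular.

The matrix $\Xi_e$ is supported in row $e$ if $e$ is odd, and in column $e$ if $e$ is even. By \eqref{eq:phi}, the functions $\phi_j(\cdot,0)$ with $j<e$ do not depend on that row or column. Hence $J(0)$ is lower triangular. Moreover, $\phi_e(\cdot,0)$ depends on that row or column only through $\det\Gamma_{[e]}$. Therefore
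\[
J_{ee}(0)=\det H_{[e]}\cdot\xi^0_1\cdots\xi^0_{e-1}\cdot\gamma .
\]
Here $\gamma=\det C_{[e-1]}$ if $d\le\nu$. If $d>\nu$, then $\gamma$ is the determinant of $C_{[e]}$ with its last row or column replaced as in (b). In every case $\gamma\ne0$. So any sufficiently small $\epsilon>0$ gives (ii) for all $d$.
\end{proof}

\begin{theorem}\label{thm:multi}
Consider the MAS \eqref{eq:agent} on a connected graph with the protocol \eqref{eq:prot}. If $m\ge2$, every monic polynomial of degree $nq$ is assignable.
\end{theorem}

\begin{proof}
Set $K_e=0$ outside the spanning tree. By Brunovsk\'y's theorem \cite{Bru}, state and input coordinates can be chosen so that $A=A_0+B_0F$ and $B=B_0$. Here $(A_0,B_0)$ is a model pair with $\ell=n$, and $F$ is a real matrix.

Let $p_s$ be the number of positions that precede $s$ in its chain, and let $R_\eta=\diag(\eta^{p_s})$. For $\eta\ne0$, we have $R_\eta^{-1}B_0=B_0$ and
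\[
\eta R_\eta^{-1}AR_\eta=A_0+\eta B_0FR_\eta=:A_\eta .
\]
The matrix $A_\eta$ is polynomial in $\eta$ and equals $A_0$ at $\eta=0$. Write $X(A,K)$ for \eqref{eq:X}, and put $\tilde K_e=\eta K_eR_\eta$. Then
\begin{equation}\label{eq:scale}
\eta(I_q\otimes R_\eta)^{-1}X(A,K)(I_q\otimes R_\eta)=X(A_\eta,\tilde K).
\end{equation}

Given a monic $\psi$ of degree $nq$, consider the equation
\[
\det\big(zI-X(A_\eta,\tilde K)\big)=\eta^{nq}\psi(z/\eta).
\]
The coefficients on both sides are polynomial in $(\tilde K,\eta)$, and the right side is $z^{nq}$ at $\eta=0$. By Lemma \ref{lem:nil}, the equation has a real solution at $\eta=0$ at which the differential in $\tilde K$ is onto. By the implicit function theorem, it has a real solution for some $\eta>0$. In view of \eqref{eq:scale}, the gains $K_e=\eta^{-1}\tilde K_eR_\eta^{-1}$ give $\chi=\psi$.
\end{proof}

\subsection{Single-input agents of odd order}

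The remaining case has an obstruction that no choice of gains can remove. Part (i) below is the classical count of real eigenvalues of a symmetric matrix polynomial of odd degree; see \cite{GLR}.

\begin{theorem}\label{thm:odd}
Consider the MAS \eqref{eq:agent} on a connected graph with the protocol \eqref{eq:prot}. Let $m=1$ and let $n$ be odd.
\\(i) Every assignable polynomial has at least $q$ real roots, counted with multiplicity.
\\(ii) If $\alpha$ is a real eigenvalue of $A$, then $(z-\alpha)^q\psi$ is assignable for every monic $\psi$ of degree $(n-1)q$.
\\(iii) If $A$ is invertible, $z^{nq}$ is assignable if and only if $\mathcal G$ is complete.
\\(iv) If $A$ is invertible and $\mathcal G$ is a tree, the infimum $r^*$ of the convergence rate is attained, and $r^*>0$.
\end{theorem}

\begin{proof}
(i) For real $z$, the matrix $P(z)$ in \eqref{eq:P} is real symmetric, and $P(z)/z^n\to I$ as $|z|\to\infty$. Its ordered eigenvalues $\mu_1(z)\le\dots\le\mu_q(z)$ are continuous. They are negative near $-\infty$ and positive near $+\infty$, so each of them has a real zero. If $p$ of them vanish at $z_0$, then $P(z_0)$ has nullity at least $p$, and $z_0$ is a root of $\det P$ of multiplicity at least $p$.

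(ii) Write $a=(z-\alpha)\tilde a$. On the spanning tree, take $\kappa_e=(z-\alpha)\tilde\kappa_e$ with $\deg\tilde\kappa_e<n-1$. Factor $(z-\alpha)^q$ out of \eqref{eq:Phi}, and apply Lemma \ref{lem:deg} to $\tilde a$, which has even degree. For $n=1$, take zero gains.

(iii) If $\chi=z^{nq}$, every $\mu_j$ must vanish at $0$, so $P(0)=0$. Multiplying by $Q$ on the left and by $Q^\top$ on the right gives
\[
\sum_{e\in\mathcal E}\kappa_e(0)\bm b_e\bm b_e^\top=-a(0)\Big(I-\frac1N\bm1\bm1^\top\Big).
\]
Since $a(0)\ne0$, all off-diagonal entries on the right are nonzero. Hence $\mathcal G$ is complete. Conversely, on the complete graph choose $K$ with $A-BK$ nilpotent, and put $K_e=K/N$. Then $M=I_q\otimes(A-BK)$.

(iv) On a tree, $\chi=\Phi(\kappa)$ for all gains. The monic polynomials of degree $nq$ with roots in a given closed disk form a compact set, and $\Phi$ is proper. Thus the sublevel sets of the continuous function $r$ are compact, and the infimum is attained. A tree with $N\ge3$ nodes is not complete, so $r^*>0$ by (iii).
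\end{proof}

\begin{corollary}\label{cor:main}
Let $(A,B)$ be controllable with $\operatorname{rank}B=m$, and let $\mathcal G$ be connected with $N\ge3$ nodes. For the protocol \eqref{eq:prot} with constant gains, the following hold.
\\(i) Every monic polynomial of degree $n(N-1)$ is assignable if and only if $n$ is even or $m\ge2$.
\\(ii) Finite-time average consensus is achievable if and only if $n$ is even, $m\ge2$, $A$ is singular, or $\mathcal G$ is complete. It is then achievable at step $n(N-1)$.
\end{corollary}

\begin{proof}
Combine Lemma \ref{lem:red}(i) with Theorems \ref{thm:even}--\ref{thm:odd}. For necessity in (i), note that $q\ge2$ and that some monic polynomial of degree $nq$ has at most one real root, counted with multiplicity. For singular $A$ in (ii), use Theorem \ref{thm:odd}(ii) with $\alpha=0$.
\end{proof}

\begin{remark}
If $n$ is even or $m\ge2$, the corollary imposes no condition on the eigenvalues of $A$ or of the Laplacian. For such agents, the bound of \cite{YX} and the bound \eqref{eq:old} are consequences of sharing one gain, and not of time invariance or lack of memory.

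For a single input and odd order, a limit on instability does remain on trees. Replacing $(A,K_e)$ by $(cA,cK_e)$ multiplies $M$ by $c$. So under the assumptions of Theorem \ref{thm:odd}(iv), the agents $(cA,B)$ with $c\ge1/r^*$ cannot reach consensus under \eqref{eq:prot}.
\end{remark}

\begin{remark}
By Remark \ref{rem:sym}, the negative conclusion of Corollary \ref{cor:main}(ii) holds on trees even if asymmetric gains are allowed. Hence constant relative-state gains, symmetric or not, give finite-time average consensus on every connected graph exactly when $n$ is even, $m\ge2$, or $A$ is singular.
\end{remark}

\section{Finite-time consensus by a two-periodic control protocol}

We now remove the odd-order obstruction by alternating two sets of gains:
\begin{equation}\label{eq:per}
u_i(k)=\sum_{j\in\mathcal N_i}K_{ij}^{(k\bmod2)}\big(x_j(k)-x_i(k)\big),
\end{equation}
where $K^{(p)}_{ij}=K^{(p)}_{ji}$ for $p=0,1$. Let $M_0$ and $M_1$ be the corresponding disagreement matrices.

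\begin{theorem}\label{thm:per}
Consider the MAS \eqref{eq:agent} on a connected graph with the protocol \eqref{eq:per}. If $m=1$ and $n$ is odd, every monic polynomial of degree $nq$ is the characteristic polynomial of $M_1M_0$ for some real gains. In particular, average consensus can be reached at step $2n(N-1)$.
\end{theorem}

\begin{proof}
Use only the spanning tree. Then $M_1M_0$ is similar to $X_1X_0$, where $X_p=X(A,K^{(p)})$. Choose coordinates with $A=A_0+B_0F$ and $B=B_0$, where $(A_0,B_0)$ now consists of one chain of length $n$.

First let $F=0$, and put
\[
\hat X=\begin{bmatrix}0&X_1\\X_0&0\end{bmatrix},\qquad
\det(I-w\hat X)=\det(I-w^2X_1X_0).
\]
The matrix $\hat X$ acts on two copies $p=0,1$ of the positions $1,\dots,n$. Give position $s$ of copy $p$ the label $s$ if $p\equiv s-1\pmod2$, and the label $n+s$ otherwise. The shift $A_0$ then acts along the two chains $1,\dots,n$ and $n+1,\dots,2n$. Because $n$ is odd, copy $0$ consists of the odd labels and copy $1$ of the even labels.

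The gains connect each label $s$ to whichever of the labels $1$ and $n+1$ has the opposite parity. Hence $\hat X$ is the model \eqref{eq:model} with $\ell=2n$ and two chains of length $n$, in which the blocks of even length are free and those of odd length are zero. Since $\ell$ is even, the point $\Delta^0$ of Lemma \ref{lem:nil} is admissible. By part (ii) of that lemma for even $d$, the differential of $(g_2,g_4,\dots,g_{2nq})$ with respect to the free blocks is onto at $\Delta^0$. These are the coefficients of the characteristic polynomial of $X_1X_0$.

For general $F$ and a target $\psi$, consider
\[
\det\big(zI-X(A_\eta,\tilde K^{(1)})X(A_\eta,\tilde K^{(0)})\big)=\eta^{2nq}\psi(z/\eta^2).
\]
We have just found a solution at $\eta=0$ at which the differential in the gains is onto. Hence there is a real solution for some $\eta>0$. Applying \eqref{eq:scale} to both factors gives gains for which $X_1X_0$ has characteristic polynomial $\psi$. The choice $\psi=z^{nq}$ yields $(M_1M_0)^{nq}=0$.
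\end{proof}

\begin{corollary}
On every connected graph there are real symmetric matrices $Z_0,Z_1$, with row sums one and with off-diagonal entries supported on the edges, such that
\[
(Z_1Z_0)^{N-1}=\frac1N\bm1\bm1^\top .
\]
One can take $Z_0=Z_1$ only if the graph is complete.
\end{corollary}

\begin{proof}
Apply Theorems \ref{thm:per} and \ref{thm:odd}(iii) with $n=1$ and $A=B=1$.
\end{proof}

\begin{remark}
The schedules of \cite{Kib,YCZ,DYC} use one gain for each distinct nonzero Laplacian eigenvalue, and so may need $N-1$ different gains. Corollary \ref{cor:main} and Theorem \ref{thm:per} need at most two per edge. On the other hand, our gains are not given in closed form. Those constructed in Theorems \ref{thm:multi} and \ref{thm:per} involve widely separated scales and can be very large.
\end{remark}

\section{Numerical Examples}

All examples use the path with three nodes. For any positive edge weights, $(\lambda_3-\lambda_2)/(\lambda_3+\lambda_2)\ge1/2$. So by \eqref{eq:old}, a common gain gives $r\ge2^{-1/n}$ for integrator chains. For edge gains with $m=1$, formula \eqref{eq:Phi} reads
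\begin{equation}\label{eq:three}
(2a+3\kappa_1)(2a+3\kappa_2)=a^2+3\chi .
\end{equation}

\textbf{Example 1:} Take double integrators with $\tau=1$, and put $s=z-1$ and $\beta=12^{1/4}$. Then $a=s^2$, and for $\chi=z^4$ the right side of \eqref{eq:three} factors as
\[
(\sqrt3z^2+\beta zs+s^2)(\sqrt3z^2-\beta zs+s^2).
\]
Normalizing each factor to have leading coefficient $2$ gives the two edge gains
\[
K_{1,2}=\frac{2}{3(1+\sqrt3\pm\beta)}\big[\sqrt3,\ \ 2\sqrt3\pm\beta\big].
\]
Numerically, $K_1\approx[0.2514,\ 0.7729]$ and $K_2\approx[1.3260,\ 1.2271]$. These constant positive gains achieve exact average consensus at step $4$. A common gain cannot have a rate below $0.7071$.

\textbf{Example 2:} Take integrator chains of odd order, so that $a=(z-1)^n$. By \eqref{eq:three}, $\chi$ is assignable if and only if $a^2+3\chi$ has a real root. Suppose that the roots of $\chi$ lie in $|z|\le r<1$. Then $\chi(z)\ge0$ for real $z$ with $|z|\ge r$, and
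\[
-\chi(z)\le(r-|z|)(r+|z|)^{2n-1},\qquad -r\le z\le r .
\]
Equality holds for $z\ge0$ when $\chi=(z-r)(z+r)^{2n-1}$. Hence a rate of at most $r$ is achievable exactly when $3(r-z)(r+z)^{2n-1}\ge(1-z)^{2n}$ for some $z\in[0,r]$. Maximizing the ratio of the two sides in the variable $(r+z)/(1-z)$ shows that $r^*$ is the unique root in $(0,1)$ of
\[
\frac{3r}{n(1+r)}\left(\frac{(2n-1)r}{n(1-r)}\right)^{2n-1}=1 .
\]
Thus $r^*\to1/3$ along odd $n$, while the common-gain bound tends to $1$. Table \ref{tab} shows the dependence on parity.

\begin{table}[htbp]
\centering
\caption{Convergence rates on the three-node path}\label{tab}
\begin{tabular}{lccccc}
\toprule
Order $n$ & 1 & 2 & 3 & 4 & 5\\ \midrule
Common gain, bound & 0.500 & 0.707 & 0.794 & 0.841 & 0.871\\
Edge gains, optimum & 0.500 & 0 & 0.433 & 0 & 0.403\\ \bottomrule
\end{tabular}
\end{table}

\textbf{Example 3:} For $A=B=1$, use the edge gains $(1/2,0)$ at even steps and $(0,2/3)$ at odd steps. With $y=(x_1+x_2)/2$, the state evolves as
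\[
(x_1,x_2,x_3)\mapsto(y,y,x_3)\mapsto\Big(y,\frac{y+2x_3}3,\frac{2y+x_3}3\Big),
\]
and the third step brings every agent to the average $(2y+x_3)/3$.

\section{Conclusions}

For identical controllable agents on a connected undirected graph, we have determined when constant symmetric edge gains assign all disagreement poles and when they give finite-time average consensus. Even order or a second input is enough for both, on every such graph and for any degree of instability. Finite-time average consensus fails only for single-input agents of odd order with an invertible state matrix on a graph that is not complete. In that case two alternating sets of gains suffice.

Two quantitative questions are left open. One is the optimal constant-gain rate for odd order on a general graph. The other is how the gains and the transient of a finite-time design must grow with the size of the network.

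\end{document}
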